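# Two-Pass Spanners in Dynamic Streams with Stretch 12k/5 + o(k)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study spanners that are computed from a stream of edge insertions and deletions in very few passes. With $\tilde O(n^{1+1/k})$ bits of space, the natural target for the stretch is $2k-1$. The two-pass algorithm of Kapralov and Woodruff has stretch $2^k$, and its improvement by Filtser, Kapralov and Nouri is still exponential in $k$.

For unweighted graphs we give a randomized polynomial-time *two-pass* algorithm that uses $\tilde O(n^{1+1/k})$ bits and has stretch $\min\{(8k+1)/3,\ 12k/5+O(\sqrt k)\}$. With *three passes* the stretch drops to $2k+O(\sqrt k)$, whose leading constant is optimal under the Erdős girth conjecture. The proofs rest on two results about short cycles that survive random sampling: one for edge sampling in arbitrary graphs, and one for vertex sampling in graphs whose small sets expand.

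## 1. INTRODUCTION

A spanner is a sparse subgraph that preserves all distances up to a multiplicative factor, called the stretch. Every $n$-vertex graph has a spanner with stretch $2k-1$ and $O(n^{1+1/k})$ edges [ADD+93], and the Erdős girth conjecture says that this tradeoff is tight. If edges are only inserted, the greedy algorithm finds such a spanner in one pass.

In the dynamic streaming model [AGM12a] edges may also be deleted. The stream increments and decrements the multiplicities of vertex pairs, and multiplicities are nonnegative and polynomially bounded. The input graph $G=(V,E)$ consists of the pairs whose final multiplicity is positive.

In this model the known stretch for $\tilde O(n^{1+1/k})$ space depends strongly on the number of passes. Implementations of the Baswana–Sen algorithm [BS07] give stretch $2k-1$ in $k$ passes [AGM12b] and in $\lfloor k/2\rfloor+1$ passes [FWY20, FKN21]. With $O(\log k)$ passes one can get stretch $O(k^{\log_2 3})$ [FKN21]. For one pass the known stretch is polynomial in $n$ [FKN21], and there are nearly matching lower bounds for a restricted class of sketches [CKL22].

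Kapralov and Woodruff [KW14] obtained stretch $2^k$ in two passes. Filtser, Kapralov and Nouri [FKN21] improved this to $2^{(k+3)/2}-3$ for odd $k$, and obtained stretch $2^{O(gk^{1/g})}$ in $g+1$ passes. To our knowledge these are the best published bounds for a constant number of passes. In the congested clique, by contrast, constantly many rounds suffice for stretch $O(k)$ [DFKL21] and even $2k-1$ [CZ22], but there the machines together hold the whole graph. We ask how close to $2k-1$ a streaming algorithm can get in two or three passes.

**Our results.** All our algorithms run in polynomial time and succeed with high probability. The main result improves the two-pass spanners of [KW14, FKN21].

THEOREM 1. *For every integer $k\ge2$ there is a two-pass dynamic streaming algorithm that uses $\tilde O(n^{1+1/k})$ bits and outputs a spanner of an unweighted graph with stretch at most*
$$\min\Big\{\frac{8k+1}{3},\ \frac{12k}{5}+O(\sqrt k)\Big\}.$$

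The first bound is smaller than that of [FKN21] for every $k\ge6$. The constant hidden in $O(\sqrt k)$ is large, so the second bound matters only for large $k$. For such $k$ we get an asymptotically optimal tradeoff if the graph is sparse or a third pass is allowed.

THEOREM 2. *For every integer $k\ge10^4$, a $(2k-1)$-spanner of an unweighted graph $G$ can be computed in a dynamic stream with $\tilde O(n^{1+1/k+110/k^{3/2}})$ bits*

*(a) in two passes, if $G$ has at most $n^{1+2/k}$ edges;*

*(b) in three passes, for every $G$.*

*Consequently, for every $k\ge 2$, three passes and $\tilde O(n^{1+1/k})$ bits suffice for stretch $2k+O(\sqrt k)$.*

We do not obtain stretch $2k+o(k)$ in two passes for all graphs. Remark 17 identifies the edges responsible for the gap.

Our algorithms recover a random subgraph in one pass, and use the next pass to repair the edges whose endpoints are far apart in it. The argument behind the sampling lemma of Karger, Klein and Tarjan [KKT95] bounds the number of such edges by $O(N^{1+1/t}/p)$, for $N$ vertices, sampling rate $p$ and stretch $2t-1$. Our first ingredient improves this bound polynomially.

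THEOREM 3. *Let $\Gamma$ be a simple graph on at most $N$ vertices, where $N\ge 2$. Let $t\ge1$ be an integer, and let $\Gamma_p$ keep each edge independently with probability $p\in(0,1]$. The expected number of edges of $\Gamma$ whose endpoints are at distance more than $2t-1$ in $\Gamma_p$ is at most*
$$O(t^6\log^2N)\cdot\Big(\frac{N^{1+1/t}}{\sqrt p}+\frac{N^{1+2/(3t)}}{p}\Big).$$

We apply Theorem 3 after contracting stars within each degree class. This contraction comes from Dory, Fischer, Khoury and Leitersdorf [DFKL21]. Fischer, Horowitz and Oshman [FHO22] combined it with edge sampling in a model of parallel computation. Together with Theorem 3 it gives stretch $(8k+1)/3$.

The second ingredient handles sparse subgraphs almost without loss. We sample vertices together with all their edges, and use the sample to find low-diameter sets with few neighbors. These sets become clusters. As in [BS07, KW14], we then keep one edge between a cluster and each of its neighbors. The main work is to show that the clustering cannot get stuck: if all small sets expand, then some remaining edge already has a short path in the sample.

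Both analyses study edges that a random subgraph is unlikely to span, a notion close to the robust connectivity of [KP12]. Both use spread distributions in the sense of [FKNP21], although we need only a second moment bound.

**Organization.** Section 2 collects notation and tools. Section 3 proves Theorem 3 and the first bound of Theorem 1. Section 4 gives the algorithm for sparse subgraphs and completes the proofs of Theorems 1 and 2. It relies on a lemma about vertex expanders, which is proved in Section 5.

## 2. PRELIMINARIES

DEFINITION 4. *A graph $H$ $s$-spans a pair $uv$ if $u$ and $v$ are at distance at most $s$ in $H$. A subgraph of an unweighted graph $G$ is an $s$-spanner if it $s$-spans every edge of $G$.*

We write $N_Y(S)$ for the set of vertices that have a neighbor in $S$ in the graph $Y$. Logarithms are to base 2. The notation $\tilde O$ hides a fixed power of $\log n$, and "whp" means with probability $1-1/\mathrm{poly}(n)$. Throughout,
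$$B=n^{1/k}.$$

We assume that $V=\{1,\dots,n\}$, where $n$ is a sufficiently large power of two. We also assume $B\ge\log^{10}n$, which implies $k\le\log n$. If this fails, we decrease $k$ to $\lfloor\log n/(10\log\log n)\rfloor$. The stretch only improves, and the space is $\tilde O(n)$.

THEOREM 5 ([JST11, KNW10]). *Consider an integer vector whose dimension and entries are polynomially bounded in $n$. There are linear sketches of $\mathrm{polylog}(n)$ bits that whp (i) return a nonzero coordinate, or report that none exists, and (ii) estimate the number of nonzero coordinates within a factor of 2.*

Versions of the next lemma appear in [KW14, FKN21].

LEMMA 6. *Suppose that before a pass we fix a number $s$ and an efficiently computable partition of some of the vertex pairs into cells. Using $\tilde O(s)$ bits, we can whp output a set of edges of $G$ with the following property: if at most $s$ cells contain an edge, then the set has an edge from each of them.*

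PROOF. Hash the cells pairwise independently into $2s$ buckets, and apply Theorem 5(i) to each bucket. If at most $s$ cells contain an edge, each of them is the only such cell in its bucket with probability at least $1/2$. Repeat $O(\log n)$ times. □

When all cells are singletons, we call this *recovering* the edges in a set of pairs with *capacity* $s$.

Our algorithms whp output only true edges, even when a capacity is exceeded. Constant success probability therefore suffices, because we can return the union of $O(\log n)$ parallel runs.

**Randomness.** We generate samples with $\tilde O(nB)$-wise independent hash functions, which can be stored in $\tilde O(nB)$ bits. Whenever the analysis uses independence, it concerns a fixed set whose sample has expected size $\tilde O(nB)$. The following standard fact lets us treat such samples as fully independent.

LEMMA 7. *Let $R$ contain each element of an $m$-element set with probability $p$, $K$-wise independently, where $K\ge12pm$. Then $R$ is within total variation distance $2^{1-K}$ of an independent sample.*

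PROOF. Let $|A|<K$. By the Bonferroni inequalities, the probabilities of $R=A$ under the two laws differ by at most $p^K\binom{m-|A|}{K-|A|}$. The sum of these bounds is at most $2^K\binom mKp^K\le2^{-K}$. Under either law, $\Pr[|R|\ge K]\le\binom mKp^K\le2^{-K}$. □

**Spread lists.** A random list $(z_1,\dots,z_s)$ is *$\sigma$-spread* if any $j\ge1$ of its positions take any prescribed values with probability at most $\sigma^j$. Entries of a list may repeat.

LEMMA 8. *Suppose that a random list of length $s$ is $\sigma$-spread. Mark each possible entry independently with probability $p\ge s^2\sigma$. Then with probability greater than $1/3$, some list in the support has all its entries marked.*

PROOF. Let $\mu$ be the law of the set of entries, and let $A,A'$ be independent samples from $\mu$. Assigning distinct positions to the elements of a set $J$ shows that $\Pr[J\subseteq A']\le(s\sigma)^{|J|}$.

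Let $X=\sum_A\mu(A)p^{-|A|}\mathbf 1[A\text{ is marked}]$. Then $\mathbf EX=1$, and
$$\mathbf EX^2=\mathbf E\,p^{-|A\cap A'|}\le\mathbf E_A\sum_{J\subseteq A}p^{-|J|}\Pr[J\subseteq A']\le(1+s\sigma/p)^s<3.$$
Hence $\Pr[X>0]\ge1/\mathbf EX^2>1/3$. □

## 3. TWO PASSES BY EDGE SAMPLING

We first bound the number of edges that a random subgraph fails to span, and then turn this bound into a streaming algorithm.

### 3.1 Edges missed by a random subgraph

Fix $t$. For a loopless multigraph $\Gamma$, let $U(\Gamma,p)$ be the expected number of edges that $\Gamma_p$ does not $(2t-1)$-span.

LEMMA 9. *If $\Gamma$ is simple and has at most $N$ vertices, then*
$$U(\Gamma,p)\le O(t^6\log^2N)\,\big(N^{1+1/t}p^{-1/2}+Np^{-2}\big).$$

PROOF. Set
$$\rho=\lceil5\ln N\rceil,\qquad q=\frac p{8t^3\rho},\qquad d=\lceil2N^{1/t}q^{-1/2}+q^{-2}\rceil.$$
Call an edge *weak* if $\Gamma_{p/\rho}$ $(2t-1)$-spans it with probability less than $1/3$. We can couple $\Gamma_p$ to contain $\rho$ independent copies of $\Gamma_{p/\rho}$. So an edge that is not weak is missed with probability at most $(2/3)^\rho\le N^{-2}$. It suffices to show that fewer than $Nd$ edges are weak.

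Suppose otherwise. Then the weak edges contain a subgraph of minimum degree at least $d$. Let $m$ be its number of edges. Let $x=(x_0,\dots,x_t)$ be a stationary simple random walk in this subgraph, with arcs $e_i=(x_{i-1},x_i)$. Each $e_i$ is uniform over the $2m$ arcs. Each further step, forwards or backwards, takes any given value with conditional probability at most $1/d$.

Call an arc *heavy* at position $i$ if, given $(x_0,x_t)$, it equals $e_i$ with probability greater than $q$. For given endpoints there are at most $1/q$ heavy arcs at each position. The endpoints and the arcs $e_2,e_4,\dots$ determine the walk. Conditioning on $x_0$, we see that all of $e_2,e_4,\dots$ are heavy with probability at most
$$Nq^{-t/2}d^{-t}\le1/2.$$
Hence there are a position $i$ and an arc $e$ such that the event
$$\mathcal A=\{e_i=e,\text{ and }e\text{ is not heavy at position }i\}$$
satisfies $\Pr[\mathcal A\mid e_i=e]\ge1/t$. In particular $\Pr[\mathcal A]\ge1/(2mt)$. By definition, $\Pr[\mathcal A\mid x_0,x_t]\le q$ for all endpoints.

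Let $x'$ be a conditionally independent copy of $x$ given $(x_0,x_t)$, and condition on $\mathcal A$. The edges of $x$ other than the $i$-th, together with the edges of $x'$, form a walk of length $2t-1$ between the endpoints of $e$. We show that this list of edges is spread.

Prescribe the arcs at $a$ positions of $x$ other than $i$, and at $a'$ positions of $x'$. Given $\mathcal A$, the prescription on $x$ holds with probability at most $td^{-a}\le tq^{2a}$.

If $a'\ge1$, the prescription on $x'$ has unconditional probability at most $d^{1-a'}/(2m)$. By conditional independence, its probability given $\mathcal A$ is at most
$$\frac{q}{\Pr[\mathcal A]}\cdot\frac{d^{1-a'}}{2m}\le tq^{2a'-1}.$$

Use the first bound if $a\ge a'$ and the second otherwise. In both cases we get at most $tq^{a+a'}$. After forgetting orientations, the list is therefore $2tq$-spread. Since $(2t)^2\cdot2tq=p/\rho$, Lemma 8 shows that $e$ is not weak. This is a contradiction. □

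**Proof of Theorem 3:** Let $C(\Gamma,p)$ be the expected number of edges of $\Gamma_p$ that lie on no cycle of length at most $2t$ in $\Gamma_p$. Parallel edges count as a cycle of length 2. Let $\phi_e$ be the probability that $\Gamma_p-e$ does not $(2t-1)$-span $e$. Then
$$U(\Gamma,p)=(1-p)\sum_e\phi_e,\qquad C(\Gamma,p)=p\sum_e\phi_e.$$
The edges counted by $C$ form a graph of girth greater than $2t$, which has $O(N^{1+1/t})$ edges by the Moore bound. Hence, even for multigraphs,
$$U(\Gamma,p)\le C(\Gamma,p)/p=O(N^{1+1/t}/p).\tag{1}$$

Put $p_0=N^{-2/(3t)}$. If $p_0>1/2$, then $N^{1/t}=O(1)$ and (1) proves the theorem. If $p\ge p_0$, Lemma 9 proves it.

In the remaining case $p<p_0\le1/2$. Sampling in two stages gives
$$pU(\Gamma,p)\le C(\Gamma,p)=\mathbf E\,C(\Gamma_{p/p_0},p_0)\le2p_0\,\mathbf E\,U(\Gamma_{p/p_0},p_0).$$
By Lemma 9, the right side is $O(t^6\log^2N)\,N^{1+2/(3t)}$. □

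### 3.2 Implementation in two passes

During the first pass we use Theorem 5 to compute estimates with $\deg(v)\le\widehat{\deg}(v)\le2\deg(v)$. These use their own randomness, and we regard them as fixed.

Fix $\theta\in[1,3]$ with $\theta<k$, and an integer $t\ge 1$. Call a vertex $v$ *low* if $\widehat{\deg}(v)<B^\theta$. A pair $uv$ with no low endpoint has *scale* $D=2^iB^\theta$, for an integer $i\ge0$, if
$$D\le\min\{\widehat{\deg}(u),\widehat{\deg}(v)\}<2D.$$
We do the following for each of the $O(\log n)$ scales $D\le2n$.

**First pass – stars and a sample.** Make each vertex a *center* with probability $\Theta(\log n/D)$. Whp the number of centers is at most $N=O(n\log n/D)$, and every $v$ with $\widehat{\deg}(v)\ge D$ has a neighboring center. We find one such center $c(v)$ by Theorem 5(i).

Independently, sample each pair with probability $B/D$. At every vertex, recover the sampled incident edges with capacity $4B$. An edge of scale $D$ has an endpoint of degree less than $2D$. So whp we obtain all sampled edges of scale $D$.

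Let $\Gamma_D$ be the multigraph on the centers that has an edge $c(u)c(v)$ for each edge $uv$ of scale $D$ with $c(u)\ne c(v)$. After the pass we know a sample of $\Gamma_D$ at rate $B/D$. Call a pair $uv$ of scale $D$ *settled* if $c(u)$ and $c(v)$ are at distance at most $2t-1$ in this sample. The star edges $vc(v)$ and the sampled edges connect every settled pair by a walk of length at most
$$3(2t-1)+2=6t-1.$$

**Second pass – the unsettled pairs.** Put each unsettled pair $uv$ of scale $D$ in the cell $\{c(u),c(v)\}$, and apply Lemma 6. Any one edge of a cell, together with the star edges, 5-spans all pairs in that cell.

LEMMA 10. *Let $t=\lceil2(k-\theta)/(3+\theta)\rceil$. With $\tilde O(nB)$ bits and probability at least $4/5$, the algorithm above $(6t-1)$-spans every edge that has no low endpoint.*

PROOF. It remains to count the cells that contain an edge. Keep one edge from each parallel class of $\Gamma_D$, chosen independently of the sample. Each nonempty cell corresponds to an edge of this simple graph that its own sample fails to $(2t-1)$-span.

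Since $N=O(B^{k-\theta}\log n)$, we have $N^{1/t}=\tilde O(B^{(3+\theta)/2})$. By Theorem 3, the expected number of nonempty cells is
$$\tilde O\Big(\frac nD\,B^{(3+\theta)/2}\sqrt{\frac DB}+\frac nD\,B^{(3+\theta)/3}\,\frac DB\Big)=\tilde O(nB).$$
The first term uses $D\ge B^\theta$ and the second uses $\theta\le3$. Sum over the scales and apply Markov's inequality. □

**Proof of the first bound in Theorem 1:** Take $\theta=3/2$. For edges with no low endpoint, Lemma 10 gives stretch
$$6\lceil(4k-6)/9\rceil-1\le(8k+1)/3.$$

For the other edges, sample pairs with probability $B^{-1/2}$ in the first pass, and recover with capacity $2B$ at each vertex. Whp this yields all sampled edges that have a low endpoint.

Let $t'=\lceil4k/3\rceil$, so that $n^{1/t'}\le B^{3/4}$. By Theorem 3, the expected number of edges with a low endpoint that this sample does not $(2t'-1)$-span is
$$\tilde O\big(nB^{3/4}B^{1/4}+nB^{1/2}B^{1/2}\big)=\tilde O(nB).$$
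With capacity $\tilde O(nB)$, the second pass recovers all of them with probability at least $4/5$. Finally, $2t'-1\le(8k+1)/3$. □

## 4. STRETCH 2k − 1 FOR SPARSE SUBGRAPHS

In this section and the next, $k\ge10^4$. We set
$$\ell=\lceil\sqrt k\rceil,\qquad d=\lceil B^{1+100/\sqrt k}\rceil,\qquad p=\frac{\log^8n}B,\qquad M=3\log n,\qquad T=2\ell(M+1).$$
Our goal is the following.

LEMMA 11. *Let $G'$ be one of the following subgraphs of $G$:*

*(a) the edges in an efficiently recognizable set of pairs fixed before the two passes, provided there are at most $nB^2\log^4n$ such edges;*

*(b) the edges with a low endpoint, for $\theta=2$.*

*In two passes and $\tilde O(nB^{1+110/\sqrt k})$ bits, we can compute a $(2k-1)$-spanner of $G'$ with probability at least $4/5$.*

In both cases $G'$ has at most $nB^2\log^4n$ edges. We first describe and analyze the algorithm, and then implement it on a stream.

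### 4.1 The clustering algorithm

**Bounding the degrees.** A *port* is a pair $(v,I)$, where $v\in V$ and $I\subseteq V$ is a dyadic interval. It *owns* the pairs $vu$ with $u\in I$. Each pair is owned by $2(\log n+1)$ ports.

Sample the edges of $G'$ at rate $1/B$. Call a port *crowded* if it owns more than $2B$ sampled edges. For each vertex $v$, the ports $(v,I)$ that are not crowded and have maximal $I$ are called *nodes*.

A pair $uv$ is owned by exactly one node of $u$ and one node of $v$, and we identify it with this pair of nodes. This turns $G'$ into a graph $\hat G$ on the nodes. Walks in $\hat G$ project to walks in $G'$, so it suffices to find a spanner of $\hat G$.

The number of nodes equals $n$ plus the number of crowded ports. By Chernoff bounds, whp the following hold:

- There are $O(n\log^5n)\le nB/2$ nodes.
- The graph $\hat G$ has maximum degree at most $B^3\le d^3$.
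- A vertex $v$ of degree less than $B^2$ has $(v,V)$ as its only node.

We fix such an outcome.

**First phase – building clusters.** A *marking* is a random set that contains each node independently with probability $p$. It *reveals* the edges of $\hat G$ that have a marked endpoint.

Let $H^*$ consist of the edges revealed by $\Theta(\log n)$ independent markings. Call a pair of nodes *far* if $H^*$ does not $(2k-1)$-span it. Let $Y$ be the graph of far edges of $\hat G$.

Take further independent markings $R_0,\dots,R_{T-1}$, and let $H_j$ be the graph revealed by $R_j$. Algorithm 1 removes clusters in $T$ rounds. We write $W_j$ for the set of nodes present at the start of round $j$, and define
$$N_j(S)=N_Y(S)\cap W_j\cap R_j,\qquad\lambda=d^{4\ell/k},\qquad\gamma=\lceil3pd\lambda\rceil.$$
Although $Y$ is not known to the algorithm, $N_j(S)$ can be computed from $H_j$ and $H^*$.

**Algorithm 1** Building the clusters

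```
1: W_0 ← all nodes
2: for j = 0 to T−1 do
3:     W ← W_j
4:     while some nonempty S ⊆ W lies in a ball of radius k−1 of H_j
             and satisfies |N_j(S)| < γ|S| do
5:         declare S a cluster of round j, and set W ← W \ S
6:     W_{j+1} ← W
```

For each ball, line 4 asks for a violation of Hall's condition with demand $\gamma$. A maximum flow computation finds one or shows that none exists. The algorithm thus runs in polynomial time, and in space nearly linear in the size of the revealed graphs.

**Second phase – connecting to the clusters.** Consider a far pair $xy$, named so that $x$ is removed in a round no later than $y$. Ties are broken by a fixed order. Put the pair in the cell $(S,y)$, where $S$ is the cluster of $x$. The output consists of $H^*$, all the graphs $H_j$, and one edge from each cell that contains an edge.

We first show that the sampled neighborhoods are accurate.

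CLAIM 12. *Whp the following hold for every $j$ and every nonempty $S\subseteq W_j$:*

*(i) if $|N_j(S)|\ge3pd|S|$, then $|N_Y(S)\cap W_j|\ge d|S|$;*

*(ii) if $|N_j(S)|<\gamma|S|$, then $|N_Y(S)\cap W_j|<2\gamma|S|/p$.*

PROOF. The marking $R_j$ is independent of $Y$ and $W_j$. Given these, $|N_j(S)|$ is binomial with $|N_Y(S)\cap W_j|$ trials and success probability $p$. By Chernoff bounds, each implication fails with probability at most $\exp(-pd|S|/4)$. We have $pd\ge\log^8n$, and there are at most $n^{2s}$ sets of size $s$. A union bound completes the proof. □

The algorithm tests only sets of small diameter. Ball growing, as in [Awe85], extends the resulting expansion to all small sets.

CLAIM 13. *On the event of Claim 12, every $S\subseteq W_{j+1}$ with $|S|\le d^{2\ell}$ satisfies $|N_Y(S)\cap W_j|\ge d|S|$.*

PROOF. Form an auxiliary graph on $S$ in which $x$ and $x'$ are adjacent if $N_j(\{x\})$ and $N_j(\{x'\})$ intersect. Adjacent nodes are within distance 2 in $H_j$.

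Pick a remaining node of the auxiliary graph, and let $A_i$ be its ball of radius $i$ among the remaining nodes. Since $|S|\le\lambda^{\lceil k/2\rceil}$, some $i<\lceil k/2\rceil$ has $|A_{i+1}|\le\lambda|A_i|$. Record $A_i$, delete $A_{i+1}$, and repeat until nothing remains.

The recorded sets have total size at least $|S|/\lambda$. No auxiliary edge joins two of them, so their images under $N_j$ are disjoint. Each recorded set $A$ lies in a ball of $H_j$ of radius $2\lceil k/2\rceil-2\le k-1$. It survived round $j$, so $|N_j(A)|\ge\gamma|A|$.

Thus $|N_j(S)|\ge\gamma|S|/\lambda\ge3pd|S|$, and Claim 12(i) applies. □

The next lemma is the core of the analysis. We prove it in Section 5.

LEMMA 14. *Let $Y$ be any graph with at most $nB/2$ nodes and maximum degree at most $d^3$. Suppose that $W_0,\dots,W_T$ are sets of nodes with $W_T\neq\emptyset$, and that $|N_Y(S)\cap W_j|\ge d|S|$ whenever $S\subseteq W_{j+1}$ and $|S|\le d^{2\ell}$. Then $Y$ has an edge that, with probability greater than $1/3$, is $(2k-1)$-spanned by the edges of $Y$ revealed by a marking.*

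LEMMA 15. *Whp every node is clustered, at most $\tilde O(nB^{1+110/\sqrt k})$ cells contain an edge, and the output is a $(2k-1)$-spanner of $\hat G$.*

PROOF. Whp $H^*$ $(2k-1)$-spans every edge of $\hat G$ that a single marking $(2k-1)$-spans with probability at least $1/3$. Then $Y$ contains no such edge. By Claim 13 and Lemma 14, this forces $W_T=\emptyset$.

Let $S$ be a cluster of round $j$. If the cell $(S,y)$ contains an edge, then $y\in N_Y(S)\cap W_j$. By Claim 12(ii) there are $O(d\lambda|S|)$ such nodes $y$. The clusters are disjoint, and
$$d\lambda=O\big(B^{(1+100/\sqrt k)(1+5/\sqrt k)}\big)=O\big(B^{1+110/\sqrt k}\big).$$
This gives the bound on the number of cells.

Edges outside $Y$ are spanned by $H^*$. If an edge $xy$ lies in the cell $(S,y)$, the output contains an edge $x'y$ with $x'\in S$. The nodes $x$ and $x'$ are within distance $2k-2$ in $H_j$. So $xy$ is $(2k-1)$-spanned. □

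### 4.2 Implementation in two passes

**Proof of Lemma 11:** The nodes are not known during the first pass. For each of the $\mathrm{polylog}(n)$ markings, we therefore mark *every port* with probability $p$. These marks are independent of the sample that defines the nodes, so they restrict to a marking of the nodes. The first pass must recover that sample and the edges owned by marked nodes.

In case (a), the sample whp has $\tilde O(nB)$ edges, and we recover it directly. For each marking, the expected number of edges of $G'$ owned by marked ports is at most
$$2(\log n+1)\,p\,|E(G')|=\tilde O(nB).$$
By Markov's inequality, capacity $\tilde O(nB)$ suffices for all markings simultaneously with probability at least $9/10$.

In case (b), we recover each edge at a low endpoint. Capacity $2B$ per vertex whp suffices for the sample. For each marking and each vertex $u$ we proceed as follows.

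- If $(u,V)$ is marked, recover all edges at $u$ with capacity $B^2$. Whp there are $O(pn)$ such vertices, and otherwise we abandon the run.
- If $(u,V)$ is not marked, recover the edges $uv$ that are owned by a marked port of $v$, with capacity $\tilde O(B)$.

In the second case a low vertex $u$ has at most $(\log n+1)pB^2=\tilde O(B)$ such edges in expectation. Different neighbors $v$ contribute independently, so the capacity whp suffices. The only node of a low vertex $u$ is $(u,V)$, so we obtain all revealed edges.

In both cases the first pass uses $\tilde O(nB)$ bits. We then run Algorithm 1. The stored data determine the cell of any pair eligible for $G'$, so Lemma 6 implements the second phase in the second pass. Lemma 15 gives the stretch and the space bound. □

### 4.3 Setting the parameters

To remove the extra term from the exponent of the space bound, we use
$$k'=\max\{10^4,\ k+\lceil110\sqrt k\rceil\}=k+O(\sqrt k),\qquad\text{which satisfies}\qquad\frac1{k'}+\frac{110}{k'^{3/2}}\le\frac1k.\tag{2}$$

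**Proof of Theorem 1:** The first bound was proved in Section 3. For the second, let $k\ge10^4$ and $\theta=2$. Run the algorithms of Lemma 10 and Lemma 11(b) in parallel, with the same degree estimates.

Edges with a low endpoint get stretch $2k-1$. All other edges get stretch
$$6\lceil2(k-2)/5\rceil-1\le12k/5-1.$$
The space is $\tilde O(n^{1+1/k+110/k^{3/2}})$. For arbitrary $k\ge 2$, run this algorithm with the parameter $k'$ from (2). □

**Proof of Theorem 2:** Part (a) is Lemma 11(a) with $G'=G$.

For part (b), run the first pass of Section 3.2 with $\theta=2$ and $t=\lceil(k-2)/3\rceil$. Settled edges get stretch $6t-1\le2k-1$.

At each scale, $N^{1/t}=O(B^3\log n)$. Apply (1) to the multigraph $\Gamma_D$. The expected number of unsettled edges of scale $D$ is
$$O(N^{1+1/t}D/B)=O(nB^2\log^2n).$$
At most $nB^2$ edges have a low endpoint. So with probability at least $9/10$, at most $nB^2\log^4n$ edges are unsettled or have a low endpoint. Both properties of a pair can be tested after the first pass. Lemma 11(a) spans these edges in two more passes.

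The last assertion of the theorem follows from (2). □

REMARK 16. *Suppose that edges are inserted and deleted together with their weights, as in [KW14], and that the weights lie in a known range $[w_{\min},w_{\max}]$. We can treat each weight class of ratio $1+1/k$ separately. This adds $O(1)$ to the stretch and multiplies the space by $O(k\log(2w_{\max}/w_{\min}))$.*

REMARK 17. *With $\theta=3$, Lemma 10 gives stretch at most $2k-1$ to edges whose endpoints both have degree at least $B^3$. The leading constant in Theorem 1 therefore exceeds 2 only because of edges whose smaller endpoint degree lies between about $B^2$ and $B^3$.*

## 5. SHORT CYCLES IN VERTEX EXPANDERS

In this section we prove Lemma 14. As in Lemma 9, we join two conditionally independent walks that have the same endpoints. Expansion lets us choose walks that rarely collide over $\ell$ steps. The uncertainty that remains after fixing the endpoints is then shared among only $O(k/\ell)$ positions, and so it is very large at one of them.

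Set
$$\beta=\frac1{2(T+1)^2(M+1)},\qquad\kappa=\frac{16}\beta=O(\log^4n),\qquad q=\kappa d^{-1+14/\ell}.$$
Since $k\ge10^4$, we have $(1+100/\sqrt k)(1-14/\ell)\ge1$, and hence $q\le\kappa/B$. We also have $48\ell\le49\sqrt k$ and $(1+100/\sqrt k)(k-49\sqrt k)\ge k+1$. Therefore
$$\kappa/d\le q,\qquad32k^3q\le p\le1,\qquad16k\kappa\le d,\qquad d^{\,k-48\ell}\ge nB.\tag{3}$$

### 5.1 A distribution on short walks

CLAIM 18. *There is a distribution on walks $(z_0,\dots,z_T)$ in $Y$ such that, for every node $v$ and all $1\le j\le2\ell$ with $i+j\le T$,*
$$\Pr[z_{i+j}=v\mid z_0,\dots,z_i]\le d^{-j}.$$

PROOF. We label the complete $d$-ary tree of depth $T$ by nodes of $Y$. Level $i$ gets labels in $W_{T-i}$, and the labels of a parent and a child are adjacent. We maintain the following invariant: tree vertices on the same level have distinct labels if they have a common ancestor at most $2\ell$ levels above them.

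Label the root by any node of $W_T$. To label level $i+1$, group the vertices of level $i$ by their ancestor on level $\max\{0,i+1-2\ell\}$. Each group has at most $d^{2\ell}$ members, and their labels are distinct. By the expansion hypothesis and Hall's theorem, we can give each member $d$ neighbors in $W_{T-i-1}$, all distinct within the group. Use these to label the children. This preserves the invariant.

The labels along a uniformly random root-to-leaf path have the stated property. □

At some times this walk may concentrate on a few nodes, none of which is likely to be marked. We therefore select a time interval whose interior is no more concentrated than its ends.

Call $[i_0,i_1]$ an *arch* of a sequence $h_0,\dots,h_T$ if $h_i\ge\max\{h_{i_0},h_{i_1}\}$ for all $i_0<i<i_1$. Its *length* is $i_1-i_0$.

CLAIM 19. *Every sequence $h_0,\dots,h_T\in\{0,\dots,M\}$ has an arch whose length lies in $[\ell,2\ell)$.*

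PROOF. Let $j_0$ be a position of the minimum. By symmetry we may assume $T-j_0\ge\ell(M+1)$. While $j_{s-1}<T$, let $j_s$ be the last position of the minimum on $(j_{s-1},T]$. Each interval $[j_{s-1},j_s]$ is an arch. The values $h_{j_1},h_{j_2},\dots$ increase strictly, so there are at most $M+1$ of these arches. One of them has length at least $\ell$.

Now take a shortest arch of length at least $\ell$, and split it at a minimum of its interior. Both parts are arches, so both are shorter than $\ell$. □

In the next claim, an inequality such as $\nu(y_j\mid y_0)\le\delta$ is asserted for all values of the nodes involved.

CLAIM 20. *There are an integer $r\in[\ell,2\ell)$, a number $\tau>0$, and a distribution $\nu$ on walks $(y_0,\dots,y_r)$ in $Y$ with the following properties.*

*(a) For $1\le j<r$,*
$$\nu(y_j\mid y_0)\le\kappa d^{-j},\qquad\nu(y_{r-j}\mid y_r)\le\kappa d^{-j},\qquad\nu(y_j\mid y_0,y_1)\le\kappa d^{1-j}.$$

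*(b) $\nu(y_r\mid y_{r-1})\le\kappa/d$.*

*(c) For $0<i\le j<r$, we have $\nu(y_i,y_j)\le\kappa\tau d^{\,i-j}$.*

*(d) Each of $y_0$ and $y_r$ takes at most $2/\tau$ values.*

PROOF. Let $\pi_i$ be the law of $z_i$ in Claim 18, and put $h_i=\lfloor\log(1/\pi_i(z_i))\rfloor$. There are at most $n^2$ nodes, so $\Pr[h_i>M]\le1/n$. Thus with probability at least $1/2$, all $h_i$ are at most $M$.

By Claim 19 and the pigeonhole principle, there are fixed $i_0,i_1,h$ with $r=i_1-i_0\in[\ell,2\ell)$ such that the following event has probability at least $\beta$: the interval $[i_0,i_1]$ is an arch and $\max\{h_{i_0},h_{i_1}\}=h$.

Put $\tau=2^{-h}$ and $y_j=z_{i_0+j}$. Let $P$ be the law of $y=(y_0,\dots,y_r)$. The event above defines a family $\mathcal F$ of walks $y$. Every walk in $\mathcal F$ satisfies
$$P(y_j)\le\tau\quad(0<j<r),\qquad P(y_0)\ge\tau/2,\qquad P(y_r)\ge\tau/2.\tag{4}$$

We prune $\mathcal F$ with respect to the four statistics $y_0$, $(y_0,y_1)$, $y_{r-1}$ and $y_r$. Suppose that some value of a statistic has positive mass within $\mathcal F$, but this mass is less than $\beta/8$ times its probability under $P$. Then delete all walks with that value, and repeat. Each value is deleted at most once, so the total loss is at most $4\cdot\beta/8$. Let $\nu$ be $P$ conditioned on the remaining family, whose mass is at least $\beta/2$.

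Given any of the four statistics, conditional probabilities under $\nu$ are at most $8/\beta$ times those under $P$. With Claim 18, this gives (b) and the first and third bounds in (a). For the second bound in (a), Claim 18 and (4) give
$$\nu(y_{r-j}\mid y_r)\le\frac8\beta\cdot\frac{\tau d^{-j}}{\tau/2}=\kappa d^{-j}.$$
Property (c) follows from $\nu\le(2/\beta)P$, Claim 18 and (4). Property (d) follows from (4). □

### 5.2 Closing a cycle

**Proof of Lemma 14:** We construct a long walk from $\nu$, choose an edge on it, and exhibit a spread list of nodes whose marking spans that edge.

**A long reversible walk.** We use two kinds of *legs*.

- An *up-leg* from $u$ has length $r+2$. It follows a walk drawn from $\nu$ given $y_0=u$. It then steps to a fresh sample of $y_{r-1}$ given $y_r$, and from there to a fresh sample of $y_r$ given that value of $y_{r-1}$.
- A *down-leg* from $u$ has length $r$. It follows, in reverse, a walk drawn from $\nu$ given $y_r=u$.

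Start from a node distributed as $y_0$. Perform $g=\lfloor k/(2r+2)\rfloor$ round trips, each an up-leg followed by a down-leg. This gives a walk $x=(x_0,\dots,x_t)$, where
$$t=2g(r+1),\qquad k-4\ell\le t\le k,\qquad2\le2g\le\ell.$$
The end positions of the legs are called *joints*.

The first $r$ steps of every leg have law $\nu$ or its reversal. Consider a round trip that follows $y$, visits $v$, and then follows $y'$ in reverse. Its probability is
$$\nu(y\mid y_r)\,\nu(y'\mid y'_r)\,\frac{\nu_{r-1,r}(v,y_r)\,\nu_{r-1,r}(v,y'_r)}{\nu_{r-1}(v)},$$
where subscripts denote marginals. This expression is symmetric in $y$ and $y'$. Hence $x$ and its reversal have the same law.

Call the number of steps from the start of a leg its *offset*. An offset $j\ge r$ is within three steps of offset $r-1$. So a prescribed node there leaves at most $d^9$ choices for the node at offset $r-1$. By Claim 20(a), given the start of a leg, the node at offset $j$ takes any prescribed value with probability at most
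$$\kappa d^{-j}\quad\text{if }1\le j<r,\qquad\qquad\kappa d^{10-r}\quad\text{if }j\ge r.\tag{5}$$
For an up-leg conditioned on its first edge, the same bounds hold with an extra factor $d$.

**Choosing the edge.** Call a node *heavy* at a joint $i$, where $0<i<t$, if given $(x_0,x_t)$ it equals $x_i$ with probability greater than $d^{-32}$. For given endpoints there are at most $d^{32}$ heavy nodes at each joint.

By (5), given $x_0$, every sequence of nodes at the joints has probability at most $d^{2g(11-r)}$. So the probability that all interior joints carry heavy nodes is at most
$$\frac{nB}2\,d^{64g}\,d^{2g(11-r)}=\frac{nB}2\,d^{88g-t}\le\frac{nB}2\,d^{48\ell-k}\le\frac12,$$
where the last step uses (3). Hence there is an interior joint $i$ such that $x_i$ is not heavy with probability at least $1/(2k)$.

By Claim 20(d), the arc $(x_{i-1},x_i)$ takes at most $2d^3/\tau$ values. We claim that for some arc $(v,u)$ the event
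$$\mathcal A=\{(x_{i-1},x_i)=(v,u),\text{ and }u\text{ is not heavy at }i\}$$
satisfies
$$\Pr[\mathcal A\mid(x_{i-1},x_i)=(v,u)]\ge\frac1{8k},\qquad\Pr[\mathcal A]\ge\frac\tau{16kd^3}.\tag{6}$$
Indeed, the arcs violating the first inequality contribute at most $1/(8k)$ to the probability that $x_i$ is not heavy. The same holds for the arcs violating the second. Together this is less than $1/(2k)$.

Fix such an arc. By definition, $\Pr[\mathcal A\mid x_0,x_t]\le d^{-32}$ for all endpoints.

Let $x'$ be a conditionally independent copy of $x$ given $(x_0,x_t)$. On $\mathcal A$, consider the walk that follows $x$ from $u$ to $x_t$, returns to $x_0$ along $x'$, and follows $x$ to $v$. It has length $2t-1\le2k-1$.

**A list of nodes that covers this walk.** The *standard positions* of a leg are its positive even offsets and its last offset. We list the nodes at the following positions.

1. On $x'$: position 0, and the standard positions of all legs.
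2. On $x$ after $i$: position $i+1$, and the standard positions of all legs.
3. On $x$ before $i-1$: the standard positions of the legs of the *reversed* walk, with one modification described next.

If $i$ ends a down-leg of $x$, then the reversed walk starts an up-leg at $u$, whose first edge is $uv$. No modification is needed. If $i$ ends an up-leg of $x$, then $u$ and $v$ are at offsets $r$ and $r+1$ of an up-leg of the reversed walk. From that leg we list only its last node, $x_{i-2}$. In both cases we call this leg the *first backward leg*.

Every edge of our walk from $u$ to $v$ has an endpoint in the list. The list has length at most $2k$. It remains to show that it is spread given $\mathcal A$.

The $j$-th standard position of a leg has offset $2j$ if $2j<r$. Otherwise its offset is at least $r$, and $2j\le r+3$. By the choice of $q$ we have $\kappa d^{11-r}\le q^{r+3}$. Among any $j$ standard positions, the last is the $j$-th or a later one. So (5) gives the following bound:
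$$\Pr[\,j\text{ given standard positions of a leg take prescribed values}\mid\text{start of the leg}\,]\le q^{2j}.\tag{7}$$

Now prescribe the values at $a$ listed positions of $x$ and $a'$ listed positions of $x'$.

**The positions on $x$.** Condition first on $(x_{i-1},x_i)=(v,u)$. The parts of $x$ before and after this arc are then independent. A leg with $j\ge1$ prescribed positions contributes one of the following factors.

- The first leg after $i$ contributes at most $q^{\max\{1,2j-2\}}$. This follows from (5) if $j=1$, and from (7) otherwise.
- The first backward leg contributes at most $q^{2j-1}$. If it starts at $u$, use (5) with the extra factor $d$. Otherwise $j=1$, and Claim 20(b) applies.
- Every other leg contributes at most $q^{2j}$, by (7).

Multiplying these factors and using (6), we get
$$\Pr[\text{prescription on }x\mid\mathcal A]\le8k\,q^{\max\{a,\,2a-3\}}.\tag{8}$$

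**The positions on $x'$.** Suppose that $a'\ge1$. We first bound the unconditional probability of the prescription. Count position 0 as part of the first leg. Consider the earliest leg with prescribed positions, and let $j$ be their number.

The first and last of these offsets differ by at least $2j-3$. Move each of the two to the nearest offset in $[1,r-1]$. Each moves by at most three steps, and afterwards they differ by at least $2j-7$. By the degree bound and Claim 20(c), this leg contributes at most
$$d^{18}\cdot\kappa\tau d^{7-2j}\le\kappa\tau d^{25}q^{2j}.$$
Applying (7) to the later legs gives a total of at most $\kappa\tau d^{25}q^{2a'}$.

Given the endpoints, $x'$ is independent of $\mathcal A$, and $\mathcal A$ has probability at most $d^{-32}$. With (6) and (3), this yields
$$\Pr[\text{prescription on }x'\mid\mathcal A]\le\frac{16kd^3}\tau\cdot d^{-32}\cdot\kappa\tau d^{25}q^{2a'}\le d^{-3}q^{2a'}\le q^{2a'+3}.\tag{9}$$

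**Conclusion.** If $a'=0$, use (8). Otherwise use the geometric mean of (8) and (9). In both cases the full prescription has probability at most $8k\,q^{a+a'}$ given $\mathcal A$. The list is therefore $8kq$-spread.

By (3), $p\ge(2k)^2\cdot8kq$. Lemma 8 shows that with probability greater than $1/3$, a marking contains all the nodes of some such list. The revealed edges then $(2k-1)$-span $uv$. □
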